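# How accurate can unrolled dictionary learning be? Sharp rates for the approximate bi-level problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning replaces the exact Lasso codes by the output of $N$ iterations of a solver. Malézieux, Moreau and Kowalski showed that the optimal value then converges at least as fast as the solver, that is, in $N^{-1}$ for ISTA and $N^{-2}$ for FISTA. We determine how far this bound can be improved. If an optimal dictionary has coherence at most $1-\gamma$, the worst-case error is of order $\min\{N^{-1},\gamma^{-1}N^{-2}\}$ for ISTA and $\min\{N^{-2},\gamma^{-1}N^{-4}\}$ for the best choice of momentum. The known rates are therefore tight when atoms nearly coincide. Otherwise they can be squared, and no more. A fixed restart schedule attains the $N^{-4}$ rate, whereas plain FISTA has an exponent between $3$ and $7/2$. The lower bounds use four atoms, and the upper bounds need no generative model or support identification. Finally, we show that the same exponents govern the exact loss of the learned dictionary.

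## 1 Introduction

Lasso-based dictionary learning looks for $n\ge2$ unit-norm atoms, the columns $d_i$ of a matrix $D\in\mathbb R^{m\times n}$, in which $T$ signals have sparse representations. We write $\mathcal C$ for the set of such matrices and $\operatorname{avg}$ for the mean over the signals. We rescale the data so that the regularization parameter is $1$, and assume $\|y\|\le R$ for every signal, with $R\geq1$. The problem is
$$
G^*=\min_{D\in\mathcal C}G(D),\qquad G(D)=\operatorname{avg}\min_z f(z,D;y),\qquad f(z,D;y)=\tfrac12\|y-Dz\|^2+\|z\|_1. \tag{1}
$$

Unrolling (Gregor & LeCun, 2010) replaces the inner minimizer by the $N$-th iterate of a solver. We consider *inertial schemes*: with $z_{-1}=z_0=0$ and $L=\|D\|^2$,
$$
w_k=z_k+\beta_k(z_k-z_{k-1}),\qquad z_{k+1}=ST_{1/L}\Big(w_k-\tfrac1LD^\top(Dw_k-y)\Big),\qquad \beta_k\in[0,1], \tag{2}
$$
where $ST$ is soft-thresholding. Three choices of momentum are of special interest.

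- **ISTA** has $\beta_k=0$.
- **FISTA** (Beck & Teboulle, 2009) has $\beta_0=0$ and $\beta_k=(\theta_k-1)/\theta_{k+1}$, where $\theta_1=1$ and $\theta_{k+1}=\frac12+(\theta_k^2+\frac14)^{1/2}$.
- **Restarted FISTA** starts FISTA afresh from $z_k$ whenever $k$ is a power of two.

The unrolled objective is $G_N(D)=\operatorname{avg}f(z_N,D;y)\ge G(D)$. Malézieux et al. (2022, Proposition 2.1) justify minimizing it by the bound
$$
\Gamma_N:=\inf_{D\in\mathcal C}G_N(D)-G^*\le K(D^*)\,C(N). \tag{3}
$$
Here $D^*$ minimizes $G$ and $C(N)$ is the rate of the solver. For the three schemes above, $K(D^*)=O(\|D^*\|^2R^4)$.

Related work mostly concerns derivatives. Ablin et al. (2020) show that automatic differentiation roughly squares the gradient error on smooth, strongly convex inner problems. Bolte et al. (2022) and Mehmood & Ochs (2022) prove convergence of nonsmooth unrolled Jacobians, and Mehmood et al. (2026) study the transient growth of Jacobian errors for contractions. Tolooshams & Ba (2022) obtain linear convergence of the codes and dictionary recovery, assuming a sparse generative model, incoherence and a good initialization. We know of no lower bound on $\Gamma_N$, and of no uniform improvement of (3) without such assumptions.

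The usual hard instances for first-order methods do not show that (3) is tight. The hard dictionary would have to be optimal for the data, and every other dictionary would have to be bad for $G_N$ too. These requirements change the answer. Define the *separation*
$$
\gamma(D)=1-\max_{i\ne j}|\langle d_i,d_j\rangle|=\tfrac12\min_{i\neq j,\pm}\|d_i\pm d_j\|^2 .
$$
Fix $R\geq4$, $\bar L\ge4$ and $0<\gamma\le1/100$. Consider all problems (1), with any $m,n,T$, that have a minimizer with $\|D^*\|^2\le\bar L$ and $\gamma(D^*)\ge\gamma$. We obtain the following orders, up to factors depending only on $R$ and $\bar L$ (and on $\gamma$ in the last row).

| Scheme | Bound (3) | Worst case of $\Gamma_N$ |
|---|---|---|
| ISTA | $N^{-1}$ | $\min\{N^{-1},\gamma^{-1}N^{-2}\}$ |
| Restarted FISTA, optimal among all schemes (2) | $N^{-2}$ | $\min\{N^{-2},\gamma^{-1}N^{-4}\}$ |
| FISTA, for large $N$ | $N^{-2}$ | between $N^{-7/2}$ and $N^{-3}$ |

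Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 applies them to the quality of the learned dictionary. All proofs are in Appendix A. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 2 Lower bounds for approximate dictionary learning

For fixed $D$ and $y$, ISTA converges linearly, at a rate that can be arbitrarily slow. The relevant question is therefore what holds uniformly over data sets, and our examples depend on $N$.

**Theorem 2.1.** *Let $N\ge1$ and $0<\gamma\le1/100$. For each statement below, there is a data set with $m=n=4$ and $R=4$ on which the statement holds and every minimizer of $G$ has separation at least $\gamma$.*

1. *For ISTA, $\Gamma_N\gtrsim\min\{N^{-1},\gamma^{-1}N^{-2}\}$.*
2. *For every inertial scheme, $\Gamma_N\gtrsim\min\{N^{-2},\gamma^{-1}N^{-4}\}$. The momenta may depend on the data set, the dictionary and the signal.*
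3. *For FISTA, $\Gamma_N\gtrsim N^{-7/2}$, provided $N$ exceeds an absolute constant.*

Taking $\gamma\asymp C(N)$ shows that (3) cannot be improved without an assumption on the problem. The second statement covers learned momenta in $[0,1]$ and adaptive restarts.

**The data set.** Take $0<a\le1/10$ and $0<\sigma\le a/2$, and let $h=(1-2a^2-\sigma^2)^{1/2}$. In the basis $e_0,\dots,e_3$, set
$$
D_0=\begin{pmatrix}h&h&h&h\\ a&-a&a&-a\\ a&a&-a&-a\\ \sigma&-\sigma&-\sigma&\sigma\end{pmatrix},\qquad y_0=\Big(2h+\frac1h\Big)e_0+\frac\sigma5e_3. \tag{4}
$$
The columns $d_i^0$ of $D_0$ are at distance at least $2a$ from each other, but the smallest singular value is only $2\sigma$. The data consist of one copy of $y_0$ and equally many copies of the four *anchors* $2d_i^0$. The weight of $y_0$ is $p=1/T$.

The anchors hold the dictionary near $D_0$. The code of $y_0$ has a component along the last singular direction, which the solver finds slowly, at a cost of order $p\sigma^2$. The dictionary cannot profitably move to avoid this cost as long as $p$ is a small multiple of $\sigma^2/a^2$. Choosing $\sigma^2\asymp C(N)$ and $a^2\asymp\gamma$ gives an error of order $C(N)^2/\gamma$.

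## 3 Upper bounds at nearly optimal dictionaries

In the example, the hard signal must be rare for the dictionary to stay near $D_0$. The next result shows that no data set does substantially better.

**Theorem 3.1.** *Let $\alpha=1$ for ISTA, $\alpha=3/2$ for FISTA and $\alpha=2$ for restarted FISTA. For every data set, every $N\ge1$ and every $D\in\mathcal C$ with $\gamma(D)>0$,*
$$
\sqrt{G_N(D)-G^*}-\sqrt{G(D)-G^*}\ \lesssim\ \frac{\|D\|^4R^5}{\sqrt{\gamma(D)}\,N^{\alpha}} .
$$
*In particular, for every minimizer $D^*$ of $G$ with $\gamma(D^*)>0$,*
$$
\Gamma_N\lesssim\frac{\|D^*\|^8R^{10}}{\gamma(D^*)\,N^{2\alpha}}.
$$

Theorems 2.1 and 3.1, together with (3), give the table of Section 1. At an optimal dictionary with separated atoms, ISTA already has the rate that (3) gives for FISTA. Restarts improve the worst-case order of FISTA, and their schedule uses no problem parameter.

**An error bound on average.** The proof rests on an inequality that applies to codes with arbitrary supports, and hence to the early iterates.

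**Lemma 3.2.** *Let $D\in\mathcal C$ have $\gamma(D)>0$. For each signal, take a Lasso solution $z^*$ and any code $z$ with $f(z,D;y)\le f(0,D;y)$. Then*
$$
\operatorname{avg}\|z-z^*\|\le50\,\|D\|^2R^3\sqrt{\frac{\operatorname{avg}f(z,D;y)-G^*}{\gamma(D)}}.
$$

To prove it, we perturb $D$ at random and let each signal keep the better of its two codes. If the codes were far apart, this would push the loss below $G^*$. The idea is a quantitative form of a fact from quantization: ties between centers have probability zero at an optimal codebook (Graf & Luschgy, 2000). Levrard (2015) assumes a bound on near-ties to obtain fast statistical rates. Turning an error bound into a faster rate by restarts is classical (Nemirovski & Nesterov, 1985; Roulet & d'Aspremont, 2020), though here the bound holds only on average.

**When are the atoms separated?** Separation is much weaker than incoherence, since correlations of $0.99$ are allowed. It holds whenever the last atom is useful.

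**Proposition 3.3.** *Let $G_n^*$ be the value of (1) with $n$ atoms. Every minimizer with $n$ atoms satisfies $\gamma(D^*)\ge(G^*_{n-1}-G^*_n)/R^4$.*

## 4 Application to the quality of the learned dictionary

Malézieux et al. (2022) point out that codes can be recomputed after training, so a dictionary should be judged apart from its approximate codes. For a minimizer $D_N^*$ of $G_N$, a natural measure is $G(D_N^*)-G^*$. It is at most $\Gamma_N$, so Theorem 3.1 bounds it. One could hope that it is of smaller order, but the lower bounds persist.

**Theorem 4.1.** *Let $\kappa=2$ for ISTA, $\kappa=7/2$ for FISTA and $\kappa=4$ for restarted FISTA. For every $N$ larger than an absolute constant, there is a data set with $m=n=5$ and $R=4$ such that all minimizers $D^*$ of $G$ and $D_N^*$ of $G_N$ satisfy*
$$
\gamma(D^*)\ge1/100,\qquad G(D_N^*)-G^*\gtrsim N^{-\kappa}.
$$
*Moreover, one atom of $D^*$ has absolute correlation at most $0.91$ with every atom of $D_N^*$.*

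Thus no fixed depth guarantees recovery of the optimal atoms, even when they are separated and the outer problem is solved globally. In the example, unrolling gives up a useful pattern and spends its atom on making a hard signal easier to encode.

## 5 Conclusion

For separated optimal dictionaries, the rates $N^{-1}$ and $N^{-2}$ in (3) improve to $N^{-2}$ for ISTA and $N^{-4}$ for restarted FISTA. Both are sharp in the depth and in the separation, and no choice of momentum does better. We have not determined the exponent of plain FISTA within $[3,7/2]$. The constants and the powers of $R$ and $\|D\|$ are not optimized. The lower bounds assume the step size $1/L$, so they do not cover learned step sizes.

## A Proofs

### A.1 Standard facts

Write $\ell(y,D)=\min_zf(z,D;y)$. For all $z$ and $r$,
$$
f(z,D;y)\ge\langle r,y\rangle-\tfrac12\|r\|^2+(1-\|D^\top r\|_\infty)\|z\|_1. \tag{5}
$$
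For $\|y\|\geq1$, taking $r=y/\|y\|$ gives $\ell(y,D)\ge\ell_{\min}(y):=\|y\|-\frac12$. Equality holds if $y/\|y\|$ is an atom.

Now fix $y$, $D$ and a solution $z^*$, and put $r=y-Dz^*$ and $c=D^\top r$. Optimality means that $\|c\|_\infty\le1$ and $\langle c,z^*\rangle=\|z^*\|_1$. Hence, with $u=z-z^*$,
$$
\delta(z):=f(z)-f(z^*)=\tfrac12\|Du\|^2+\sum_i(|z_i|-c_iz_i). \tag{6}
$$

Consider (2) with any $L\ge\|D\|^2$, and let $M=LI-D^\top D\succeq0$. Write $\langle x,x'\rangle_M=x^\top Mx'$ and
$$
u_k=z_k-z^*,\quad v_k=z_k-z_{k-1},\quad g_{k+1}=w_k-z_{k+1},\quad\delta_k=\delta(z_k),\quad H_k=\delta_k+\tfrac12\|v_k\|_M^2 .
$$
The point $z_{k+1}$ minimizes $f(z)+\frac12\|z-w_k\|_M^2$, so $Mg_{k+1}\in\partial f(z_{k+1})$. Also, $g_{k+1}+v_{k+1}=\beta_kv_k$. The subgradient inequality, evaluated at $z^*$ and at $z_k$, gives
$$
\delta_{k+1}\le\langle g_{k+1},u_{k+1}\rangle_M,\qquad H_{k+1}+\tfrac12\|g_{k+1}\|_M^2\le\delta_k+\tfrac12\beta_k^2\|v_k\|_M^2\le H_k. \tag{7}
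$$
In particular $f(z_k)\le f(0)\le R^2/2$. Thus $\|z_k\|_1,\|z^*\|_1\le R^2/2$, $\|u_k\|\le R^2$ and $\|r\|\le R$.

We use the following results of Beck & Teboulle (2009, Theorem 3.1, and Theorem 4.4 with its proof). They hold from any starting point and for $k\ge1$. ISTA satisfies $\delta_k\le L\|u_0\|^2/(2k)$, and FISTA satisfies
$$
\delta_k\le\frac{2L\|u_0\|^2}{(k+1)^2},\qquad\|\theta_kv_k+u_{k-1}\|\le\|u_0\|,\qquad\theta_k\ge\frac{k+1}2. \tag{8}
$$

### A.2 The scalar recursion

For $x\in(0,1]$, define $P_k=P_k(x)$ by $P_{-1}=P_0=1$ and
$$
P_{k+1}=(1-x)\big(P_k+\beta_k(P_k-P_{k-1})\big). \tag{9}
$$

**Lemma A.1.** *For any momenta in $[0,1]$ and $k\geq1$, we have $|P_k(x)|\le(1-x)^{k/2}$ and $P_k(x)\ge1-k^2x$. For ISTA, $P_k(x)\ge1-kx$.*

*Proof.* The case $x=1$ is immediate. Otherwise write $x=\sin^2\omega$ with $0<\omega<\pi/2$, and set
$$
Q_k=\frac{P_k}{\cos^k\omega},\qquad\zeta_k=Q_k+i\,\frac{Q_{k-1}-Q_k\cos\omega}{\sin\omega}.
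$$
Then (9) becomes $Q_{k+1}=(1+\beta_k)Q_k\cos\omega-\beta_kQ_{k-1}$, that is,
$$
\zeta_{k+1}=e^{i\omega}(\operatorname{Re}\zeta_k+i\beta_k\operatorname{Im}\zeta_k). \tag{10}
$$
So $|\zeta_k|$ is nonincreasing, whatever the initial conditions of (9). Here $\zeta_1=e^{i\omega}$, which proves the first bound.

Next, $P_{k+1}-P_k=-xP_k+(1-x)\beta_k(P_k-P_{k-1})$ gives $|P_k-P_{k-1}|\le kx$ by induction. Summing proves the second bound. For ISTA, $P_k=(1-x)^k$. ∎

The next lemma is a discrete form of the decay found on quadratics by Su et al. (2016). We also need to control the phase.

**Lemma A.2.** *Consider FISTA. There is an absolute $c_0>0$ such that, for every large $N$, some $\omega_0\in[2N^{-1/2},3N^{-1/2}]$ satisfies*
$$
|P_N(\sin^2\omega)|\gtrsim N^{-3/4}\quad\text{whenever }|\omega-\omega_0|\le c_0/N.
$$

*Proof.* From $\theta_{k+1}=\theta_k+\frac12+O(1/k)$ we get $\theta_k=k/2+O(\log k)$. Hence, for $k\ge2$,
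$$
1-\beta_k=3/k+O(k^{-2}\log k),\qquad\beta_k\ge\frac{\theta_2-1}{\theta_2+1}\geq\frac15 .
$$
It follows that $\prod_{k=j}^{N-1}\beta_k\asymp(j/N)^3$ for $2\le j\le N$.

Let $0<\omega\le1/4$, and write $\zeta_k=A_ke^{i\varphi_k}$ for $k\ge2$. Since $\beta_1=0$, we have $A_2=\cos\omega$ and $\varphi_2=\omega$. By (10),
$$
A_{k+1}^2=A_k^2(\cos^2\varphi_k+\beta_k^2\sin^2\varphi_k),\qquad\varphi_{k+1}=\omega+\Theta_k(\varphi_k),
$$
where $\Theta_k(\varphi)$ is the argument of $\cos\varphi+i\beta_k\sin\varphi$ nearest to $\varphi$. This function is smooth, with $\Theta_k(\varphi)=\varphi+O(1/k)$ and $\Theta_k'(\varphi_k)=\beta_kA_k^2/A_{k+1}^2$.

*Amplitude.* For $k\le k_0:=\lfloor1/(2\omega)\rfloor$, Lemma A.1 gives $3/4\le P_k\le A_k\le1$. For $k\geq k_0$, use
$$
\log\frac{A_{k+1}^2}{A_k^2}=-\frac3k(1-\cos2\varphi_k)+O\Big(\frac{\log k}{k^2}\Big),\qquad(e^{2i\omega}-1)e^{2i\varphi_k}=e^{2i\varphi_{k+1}}-e^{2i\varphi_k}+O\Big(\frac1k\Big).
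$$
By the second identity and summation by parts, all partial sums of $\sum_{k\ge k_0}e^{2i\varphi_k}/k$ are $O(1/(\omega k_0))=O(1)$. The first identity then yields $A_k^2\asymp\min\{1,(k\omega)^{-3}\}$ for all $k\ge2$.

*Phase.* Differentiating the recursion for $\varphi_k$ gives, when $N\omega\ge1$,
$$
\frac{d\varphi_N}{d\omega}=\sum_{j=2}^N\frac{A_j^2}{A_N^2}\prod_{k=j}^{N-1}\beta_k\asymp\sum_{j=2}^N\min\{(j\omega)^3,1\}\asymp N .
$$
So, for large $N$, $\varphi_N$ is a multiple of $\pi$ at some $\omega_0$ in the stated interval, and $|\cos\varphi_N|\ge1/2$ within distance $c_0/N$ of it. There $\cos^N\omega\gtrsim1$ and $A_N\asymp N^{-3/4}$. The claim follows from $P_N=(\cos\omega)^NA_N\cos\varphi_N$. ∎

### A.3 Proof of Theorem 2.1

We use the data set (4). For later use, we allow it to be embedded in $\mathbb R^5$, with an extra basis vector $e_4$. Choose $\tau$, and then $T\equiv1\pmod 4$, such that $p=1/T$ satisfies
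$$
0<\tau\le10^{-6}\sigma^2/a,\qquad\tfrac12\,10^{-6}\tau\le pa\le10^{-6}\tau. \tag{11}
$$
Let $\Pi$ be the infimum of $|P_N(x)|$ over $|\sqrt x-\sigma/h|\le2\tau$ and over the momentum sequences that the scheme can use. We will prove that
$$
\Gamma_N\ge\Lambda:=\frac p{100}\min\{a\tau,\ \sigma^2\Pi^2\}. \tag{12}
$$

The normalized rows $q_0,\dots,q_3$ of the matrix in (4) are orthonormal. They are its right singular vectors, with singular values $2h,2a,2a,2\sigma$, and $h\ge0.988$. Put $z^0=q_0+q_3/10$ and $r_0=e_0/h$. Then $z^0$ has entries $0.5\pm0.05$, $y_0=D_0z^0+r_0$, and $D_0^\top r_0=\mathbf 1$. So $z^0$ is optimal, and
$$
\ell(y_0,D_0)=2+\frac1{2h^2}=\langle r_0,y_0\rangle-\tfrac12\|r_0\|^2 .
$$
We have $a^2\le1-h\le1.14a^2$ and $0\le\|y_0\|-2h-1/h\le\sigma^2/100$. Hence $2\le\|y_0\|\le4$ and
$$
\ell(y_0,D_0)-\ell_{\min}(y_0)=2(1-h)+\tfrac12\big(\tfrac1h-1\big)^2-\big(\|y_0\|-2h-\tfrac1h\big)\in[1.9a^2,3a^2]. \tag{13}
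$$

Let $t=t(D)=\max_i\min_{j,\pm}\|d_i^0\pm d_j\|$. If $t<a$, the four nearest atoms are distinct, because $\|d_i^0\pm d_j^0\|\ge2a$ for $i\ne j$. We then reorder the atoms and change their signs so that $\|d_i-d_i^0\|\le t$ for $i\le4$. For given momenta, this only permutes the coordinates of the iterates and changes their signs. Since $\|r_0-d_i^0\|^2=h^{-2}-1\le4a^2$,
$$
|\langle r_0,d_i\rangle-1|=\Big|\langle r_0-d_i^0,d_i-d_i^0\rangle-\tfrac12\|d_i-d_i^0\|^2\Big|\le3at\qquad(i\le4). \tag{14}
$$

**Lemma A.3.** *Suppose that $D$ has four atoms, or that it has five and one of them satisfies $|\langle d_5,e_4\rangle|\ge3/4$. Then $G(D)\ge G(D_0)-0.003\,pa\tau$. If $t(D)>\tau$, then $G(D)\ge G(D_0)+\tau^2/40\geq G(D_0)+\Lambda$.*

*Proof.* For a unit vector $d$, let $\rho=\|D^\top d\|_\infty$. Since $\rho(2-\rho)\le1$, inequality (5) with $r=(2-\rho)d$ gives
$$
\ell(2d,D)\ge2-\tfrac12\rho^2\ge\tfrac32+\tfrac14\min_{j,\pm}\|d\pm d_j\|^2 .
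$$
Each anchor has loss $3/2$ at $D_0$ and weight $(1-p)/4\ge1/5$. So the anchors contribute at least $t^2/20$ to $G(D)-G(D_0)$.

We claim that $\ell(y_0,D)\ge\ell(y_0,D_0)-24at$. For $t\ge a$, this follows from (13). For $t<a$, the atom $d_5$, if present, is not among the four nearest atoms, and $|\langle r_0,d_5\rangle|\le\sqrt7/(4h)<1$. So $\|D^\top r_0\|_\infty\le1+3at$ by (14). The claim follows from (5) with $r=r_0$, because $\|z^*\|_1\le8$.

Thus $G(D)-G(D_0)\ge t^2/20-24pat\ge-2880p^2a^2$. Both statements now follow from (11). ∎

**Lemma A.4.** *Let $D$ have four atoms and $t(D)\le\tau$. Run (2) on $y_0$ with any $L\in[\|D\|^2,\|D\|^2+\tau]$. Then $\delta_N\ge\sigma^2\Pi^2/100$.*

*Proof.* We have $\|D-D_0\|\le2\tau$. So the largest and smallest singular values of $D$ satisfy $|s_0-2h|\le2\tau$ and $|s_3-2\sigma|\le2\tau$. Put $A=D^\top D$ and $\hat z=A^{-1}(D^\top y_0-\mathbf1)$. By (14), (11) and $s_3\geq\sigma$,
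$$
\|\hat z-z^0\|=\|A^{-1}(D^\top r_0-\mathbf1)+A^{-1}D^\top(D_0-D)z^0\|\le\frac{6a\tau}{\sigma^2}+\frac{3\tau}\sigma\le10^{-5}.
$$
All entries of $\hat z$ therefore exceed $0.44$, and $\hat z$ is the Lasso solution.

Let $\psi_0,\psi_3$ be unit right singular vectors of $D$ for $s_0,s_3$, at acute angles $\chi_0,\chi_3$ from $q_0,q_3$. Using $a\ge2\sigma$,
$$
4\sigma^2(1+3\sin^2\chi_3)\le\|D_0\psi_3\|^2\le(2\sigma+4\tau)^2,
$$
$$
(2h-4\tau)^2\le\|D_0\psi_0\|^2\le4h^2-4(h^2-a^2)\sin^2\chi_0 .
$$
By (11), both squared sines are at most $10^{-6}$, so $\|\psi_j-q_j\|\le0.002$ for $j=0,3$. Therefore $\|\hat z-\psi_0\|\le0.103$ and $\langle\hat z,\psi_3\rangle\ge0.097$.

Fix the momenta used in this run. Since $1-s_0^2/L\le\tau$, Lemma A.1 gives, for $k\ge1$,
$$
\|P_k(A/L)\hat z\|\le|P_k(s_0^2/L)|+\|\hat z-\psi_0\|\le\sqrt\tau+0.103<0.11 .
$$
Thus $\hat z-P_k(A/L)\hat z$ has positive entries. We claim that it equals $z_k$. This holds for $k=-1,0$. If it holds up to $k$, the argument of $ST_{1/L}$ in (2) is $\hat z-P_{k+1}(A/L)\hat z+\mathbf1/L$, and positivity gives the claim for $k+1$.

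By (6), with $x=s_3^2/L$,
$$
\delta_N\ge\tfrac12s_3^2P_N(x)^2\langle\hat z,\psi_3\rangle^2\ge\sigma^2P_N(x)^2/100 .
$$
Finally, $|\sqrt L-2h|\le3\tau$, so $|\sqrt x-\sigma/h|\le(2h+3\sigma)\tau/(h\sqrt L)\le2\tau$. ∎

*End of the proof.* If $t(D)>\tau$, Lemma A.3 gives $G_N(D)\ge G(D)\ge G^*+\Lambda$. If $t(D)\le\tau$, Lemma A.4 gives $G_N(D)\ge G(D)+p\sigma^2\Pi^2/100\ge G^*+\Lambda$. This proves (12). Lemma A.3 also shows that every minimizer of $G$ has $t\le\tau$, and hence separation at least $\frac12(2a-2\tau)^2\ge a^2$.

For statements 1 and 2, take $\alpha=1$ and $\alpha=2$ respectively, and set
$$
\sigma^2=N^{-\alpha}/400,\qquad a^2=\max\{\gamma,N^{-\alpha}/100\},\qquad\tau=10^{-6}\sigma^2/a .
$$
Every $x$ in the definition of $\Pi$ is at most $2\sigma^2$, so $\Pi\ge1/2$ by Lemma A.1. Hence $\Lambda\asymp\sigma^4/a^2\asymp\min\{N^{-\alpha},\gamma^{-1}N^{-2\alpha}\}$.

For statement 3, take $a=1/10$ and choose $\sigma$ with $\sigma/h=\sin\omega_0$, where $\omega_0$ comes from Lemma A.2. Then $\sigma^2\asymp1/N$. Take $\tau=c_1/N$, with $c_1$ a small enough absolute constant that (11) holds and $\Pi\gtrsim N^{-3/4}$. Then $p\asymp1/N$ and $\Lambda\gtrsim N^{-7/2}$. ∎

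### A.4 Proof of Lemma 3.2

Write $L=\|D\|^2\geq1$, $\gamma=\gamma(D)$, $\rho_{ij}=\langle d_i,d_j\rangle$ and $\varepsilon=\operatorname{avg}f(z,D;y)-G^*$. For each signal we use the notation $r,c,u,\delta$ of (6). Note that $\operatorname{avg}\sqrt\delta\le\sqrt\varepsilon$.

**Step 1: a random perturbation.** Let $\xi_{ij}$, for ordered pairs $i\ne j$, be independent uniform signs. Let $E$ be the matrix with columns
$$
b_i=\sum_{j\ne i}\xi_{ij}\rho_{ij}d_{ij}^\perp,\qquad d_{ij}^\perp=\frac{d_j-\rho_{ij}d_i}{(1-\rho_{ij}^2)^{1/2}} .
$$
The $b_i$ are independent and centered, and $b_i\perp d_i$. Also $\mathbb E\|b_i\|^2\le\|D^\top d_i\|^2\le L$, so $\mathbb E\|Ex\|^2\le L\|x\|^2$ for every $x$.

For $s>0$, normalize the columns of $D+sE$ to obtain $D'\in\mathcal C$. Given a code $x$, put $x_i'=\|d_i+sb_i\|x_i$. Then $D'x'=(D+sE)x$ and $|x_i'|\le(1+\frac12s^2\|b_i\|^2)|x_i|$. Therefore
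$$
f(x',D';y)\le f(x,D;y)-sB(x)+\tfrac12s^2S(x),
$$
where $B(x)=\langle y-Dx,Ex\rangle$ and $S(x)=\|Ex\|^2+\sum_i|x_i|\|b_i\|^2$. For $x\in\{z,z^*\}$ we have $\|x\|_1\le R^2/2$, and so $\mathbb ES(x)\le\frac34LR^4$.

For each signal, use whichever of $z,z^*$ has the larger value of $B$. Since $f(z^*)\le f(z)$,
$$
G^*\le G(D')\le\operatorname{avg}\Big[f(z,D;y)-s\max\{B(z),B(z^*)\}+\tfrac12s^2\big(S(z)+S(z^*)\big)\Big].
$$
Let $X=B(z)-B(z^*)=\langle r,Eu\rangle-\langle Du,Ez\rangle$. Both values of $B$ are centered, so their maximum has mean $\frac12\mathbb E|X|$. Taking expectations and optimizing over $s$ gives
$$
\operatorname{avg}\mathbb E|X|\le2\sqrt3\,R^2\sqrt{L\varepsilon}.
$$
As $X$ is a linear combination of independent signs, $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives $(\mathbb EX^2)^{1/2}\le\sqrt3\,\mathbb E|X|$. Moreover, $\mathbb E\langle Du,Ez\rangle^2\le2\delta L\|z\|^2\le LR^4\delta$. So $W:=(\mathbb E\langle r,Eu\rangle^2)^{1/2}$ satisfies
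$$
\operatorname{avg}W\le7R^2\sqrt{L\varepsilon}. \tag{15}
$$

**Step 2: $W$ and $\delta$ control $u$.** Fix a signal and let $J=\{i:|c_i|\ge1-\gamma/2\}$. Then $|J|\le4\|c\|^2\le4LR^2$.

Outside $J$ we have $z_i^*=0$, so (6) gives $\|u_{J^c}\|_1\le2\delta/\gamma$. Also $\|u_{J^c}\|_1\le\|z\|_1\le R^2/2$. Taking the geometric mean, $\|u_{J^c}\|_1\le R\sqrt{\delta/\gamma}$.

For $j\in J$ and $i\ne j$, we have $|c_j-\rho_{ij}c_i|\ge1-\gamma/2-|\rho_{ij}|\ge\frac12(1-|\rho_{ij}|)$. Hence $\langle r,d_{ij}^\perp\rangle^2\ge\gamma/8$, and
$$
W^2=\sum_{i\ne j}u_i^2\rho_{ij}^2\langle r,d_{ij}^\perp\rangle^2\ge\frac\gamma8V,\qquad V:=\sum_{i,j\in J,\ i\ne j}u_i^2\rho_{ij}^2 .
$$
By Cauchy–Schwarz,
$$
\|u_J\|^2=\|Du_J\|^2-\sum_{i,j\in J,\ i\ne j}\rho_{ij}u_iu_j\le\|Du_J\|^2+\sqrt{|J|V}\,\|u_J\| .
$$
This implies $\|u_J\|\le\|Du_J\|+\sqrt{|J|V}$. Since $\|Du_J\|\le\sqrt{2\delta}+\|u_{J^c}\|_1$, we obtain
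$$
\|u\|\le\sqrt{2\delta}+2R\sqrt{\delta/\gamma}+6R\sqrt{L/\gamma}\,W .
$$
Averaging and using (15) gives the lemma, as $\sqrt2+2+42\le50$. ∎

### A.5 Proof of Theorem 3.1

Let $K$ be a power of two. For each signal, put $h_K=\delta_K$ for ISTA and restarted FISTA, and $h_K=H_K$ for FISTA. In the first two cases $\beta_K=0$. So in all three cases, (7) gives $\delta_k\le h_K$ for every $k\ge K$.

**Step 1: doubling the depth.** With $U=\max_{K\le k\le2K}\|u_k\|$, we claim that
$$
h_{2K}\le15LR^2K^{-\alpha}U. \tag{16}
$$
For ISTA and restarted FISTA, apply the rates of Section A.1 from the starting point $z_K$, and use $\|u_K\|^2\le R^2U$.

For FISTA, (8) gives $\|v_K\|\le3R^2/K$, and hence $H_K\le5LR^4/K^2$. From $v_{k+1}=\beta_kv_k-g_{k+1}$ and $u_{k+1}=u_k+v_{k+1}$,
$$
\|v_{k+1}\|_M^2=\langle v_{k+1},u_{k+1}\rangle_M-\langle v_k,u_k\rangle_M+\langle(1-\beta_k)v_k+g_{k+1},u_k\rangle_M .
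$$
We sum this over $K\le k<2K$, using three bounds:

- $\|u_k\|_M\le\sqrt L\,U$ and $\|v_k\|_M\le\sqrt{2H_K}$ for $K\le k\le 2K$;
- $\sum\|g_{k+1}\|_M\le\sqrt{2KH_K}$, by (7) and Cauchy–Schwarz;
- $\sum(1-\beta_k)\le4$, because $1-\beta_k\le2/\theta_{k+1}\le4/(k+2)$.

Together with the first inequality in (7), they give
$$
\sum\|v_{k+1}\|_M^2\le(6+\sqrt K)\sqrt{2LH_K}\,U,\qquad\sum\delta_{k+1}\le\sqrt{2LKH_K}\,U .
$$
As $H_k$ is nonincreasing, $KH_{2K}\le\frac92\sqrt{2LKH_K}\,U\le15LR^2U/\sqrt K$. This is (16).

**Step 2: induction.** Put $\eta=G(D)-G^*$ and $x_j=(\eta+\operatorname{avg}h_{2^j})^{1/2}$. For $K=2^j$, apply Lemma 3.2 to the iterate that attains $U$ for each signal. This gives $\operatorname{avg}U\le50LR^3x_j/\sqrt{\gamma(D)}$. By (16),
$$
x_{j+1}^2\le\eta+bq^{-j}x_j,\qquad q=2^\alpha,\quad b=750L^2R^5/\sqrt{\gamma(D)} .
$$
We claim that $x_j\le\sqrt\eta+bq^{2-j}$. This holds for $j=0$, since $h_1\le R^2/2$. If it holds for $j$, then
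$$
x_{j+1}^2\le\eta+bq^{-j}\sqrt\eta+b^2q^{2-2j}\le(\sqrt\eta+bq^{1-j})^2 .
$$
For $2^j\le N<2^{j+1}$, we conclude that $\sqrt{G_N(D)-G^*}\le x_j\le\sqrt\eta+64\,bN^{-\alpha}$. ∎

### A.6 Proof of Proposition 3.3

After reordering and changing signs, assume $\langle d_1,d_2\rangle=1-\gamma$, where $\gamma=\gamma(D^*)$. Fix optimal codes $z^*$, with residuals $r$. For these codes, $d_2$ minimizes the loss on the unit sphere, so $\operatorname{avg}(z_2^*r)=\mu d_2$ for some $\mu$. Taking the inner product with $d_2$ gives $\mu=\operatorname{avg}|z_2^*|$.

Replacing $d_2$ by $d_1$ changes the loss by
$$
-\mu\langle d_2,d_1-d_2\rangle+\tfrac12\|d_1-d_2\|^2\operatorname{avg}|z_2^*|^2=\gamma\operatorname{avg}\big(|z_2^*|+|z_2^*|^2\big)\le\gamma R^4 .
$$
Merging the two equal atoms does not increase the $\ell_1$ norms. Hence $G_{n-1}^*\le G_n^*+\gamma R^4$. ∎

### A.7 Proof of Theorem 4.1

Take the data set built in Section A.3 for the given scheme with $\gamma=1/100$, embedded in $\mathbb R^5$. Then $a=1/10$ and $\Lambda\gtrsim N^{-\kappa}$. We keep the notation $G,G_N$ for these $T$ signals. Let $G_4^*$ be their optimal value with four atoms, and let $G_{\min}=\operatorname{avg}\ell_{\min}(y)$. Define $\nu>0$ by
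$$
\tfrac12p\nu^2=G_4^*-G_{\min}+\tfrac12\Lambda .
$$
By (13), Lemma A.3 and $\Lambda\le pa\tau/100$, we have $a\le\nu\le3a$.

Add one signal $y_+=(1+\nu)e_4$, and allow five atoms. Up to a common factor $1+p$, the new objectives are
$$
\tilde G(D)=G(D)+p\,\ell(y_+,D),\qquad\tilde G_N(D)=G_N(D)+p\,f(z_N,D;y_+).
$$
Appending $e_4$ to an optimal four-atom dictionary shows that $\min\tilde G\le V_0:=G_4^*+p\,\ell_{\min}(y_+)$. Call $D$ *active* if $\|D^\top y_+\|_\infty>1$.

**Inactive dictionaries are suboptimal for $\tilde G$.** If $D$ is inactive, then $\ell(y_+,D)=\frac12\|y_+\|^2=\ell_{\min}(y_+)+\frac12\nu^2$. Since $G(D)\ge G_{\min}$,
$$
\tilde G(D)\ge V_0+\Lambda/2. \tag{17}
$$

**Active dictionaries satisfy $\tilde G_N\ge V_0+\Lambda$.** Let $d_5$ be the atom most correlated with $e_4$. Choose its sign so that $\rho=\langle d_5,e_4\rangle>1/(1+\nu)\ge3/4$. Lemma A.3 then applies. Put $\iota=1/\rho-1\in[1-\rho,\nu)$. Inequality (5) with $r=e_4/\rho$ gives
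$$
\ell(y_+,D)-\ell_{\min}(y_+)\ge\nu\iota-\tfrac12\iota^2\ge\tfrac12\nu\iota\ge\tfrac a4\|d_5-e_4\|^2 .
$$
There are three cases.

1. If $t(D)>\tau$, then $\tilde G(D)\ge V_0+\Lambda$ by Lemma A.3.

2. If $\|d_5-e_4\|^2>\tau/10$, then $\tilde G(D)\ge V_0+(\frac1{40}-0.003)pa\tau\ge V_0+\Lambda$.

3. Otherwise $D=(D',d_5)$, where $t(D')\le\tau$ and $|\langle d_5,d_i\rangle|\le\sqrt{\tau/10}+\tau\le\sqrt\tau/3$ for $i\le4$. The block form of $D^\top D$ gives
$$
\|D'\|^2\le\|D\|^2\le\|D'\|^2+\frac{\|D'^\top d_5\|^2}{\|D'\|^2-1}\le\|D'\|^2+\tau .
$$
For an original signal $y$ and $\|x\|_1\le24$, we have $|\langle d_5,y-D'x\rangle|\le10\sqrt\tau<1$. This covers the Lasso solution for $D'$ and all the points $w_k$ of a run on $D'$. So $G(D)=G(D')$, and by induction the fifth coordinate of every iterate is zero. Lemma A.4, applied to $D'$ with $L=\|D\|^2$, gives $G_N(D)\ge G_4^*+\Lambda$.

In all three cases $\tilde G_N(D)\ge V_0+\Lambda$. By (17) and the first two cases, every minimizer of $\tilde G$ falls in the third case. It therefore has separation at least $a^2=1/100$, and an atom within $\sqrt{\tau/10}$ of $\pm e_4$.

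**One inactive dictionary does better for $\tilde G_N$.** Let $\bar D=(D_0,y_0/\|y_0\|)$. Every original signal is a multiple of one of its atoms, so $\tilde G(\bar D)=V_0+\Lambda/2$. Also $\gamma(\bar D)\ge1/100$ and $3\le L\le5$. On $y_+$ the iterates are zero, which is optimal.

For an original signal $y=\|y\|d_j$, the solution has the single nonzero entry $z_j^*=\|y\|-1\ge1$, and $|c_i|\le0.99$ for $i\ne j$. By (6),
$$
\delta_k\ge\tfrac12\|\bar Du_k\|^2+\tfrac1{100}\sum_{i\ne j}|u_{k,i}| .
$$
All three schemes satisfy $\delta_k=O(1/k)$. Since $|u_{k,j}|\le\|\bar Du_k\|+\sum_{i\neq j}|u_{k,i}|$, we get $\|u_k\|=O(k^{-1/2})$. The argument of $ST_{1/L}$ in (2) is thus $z^*+c/L+O(k^{-1/2})$.

After a number of steps bounded by an absolute constant, only coordinate $j$ is nonzero, and it is positive. Its error then obeys (9) with $x=1/L\in[1/5,1/3]$. By (10), this error is $O((4/5)^{k/2})$. Hence, for large $N$,
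$$
\tilde G_N(\bar D)\le V_0+\Lambda/2+O\big((4/5)^N\big)<V_0+\Lambda .
$$

Every minimizer $D_N^*$ of $\tilde G_N$ is therefore inactive. By (17), $\tilde G(D_N^*)-\min\tilde G\ge\Lambda/2\gtrsim N^{-\kappa}$. Each atom $d$ of $D_N^*$ has $|\langle d,e_4\rangle|\le1/1.1$. So its absolute correlation with the atom $d_5$ of any minimizer of $\tilde G$ is at most $1/1.1+\sqrt{\tau/10}\le0.91$. ∎
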